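# PRIMAL–DUAL NONDEGENERACY AND JACOBIAN NONSINGULARITY BEYOND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow proved that the nondegeneracy conditions of Alizadeh, Haeberly, and Overton (AHO) and of Kanzow and Nagel (KN) are equivalent for semidefinite programs, with or without strict complementarity. We study this equivalence for linear programs over a general closed convex cone, where the KN-condition becomes the nonsingularity of all Clarke Jacobians. We prove it for every linear section, through an interior point, of the hyperbolicity cone of an elementary symmetric polynomial. We also prove it for the spectral cones that permutation invariant sections of this kind generate in Euclidean Jordan algebras. This covers all derivative relaxations of polyhedral and symmetric cones, as well as their duals and products. The proofs rest on a property of the cone that is sufficient for the equivalence, and necessary once a second-order cone factor may be added. Finally, the equivalence holds for all programs over a homogeneous cone if and only if the cone is symmetric, and over a sparse semidefinite cone if and only if the sparsity graph is a disjoint union of cliques.

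**Key Words.** Conic programs, Nondegeneracy conditions, Strong regularity, Derivative relaxations, Spectral cones, Homogeneous cones.

## 1 Introduction

Let $K$ be a closed convex cone in a Euclidean space $E$, with dual cone $K^*$. We consider the conic program

$$\min\ \langle c,x\rangle \quad\text{s.t.}\quad \langle a_i,x\rangle=b_i\ \ (i=1,\dots,m),\quad x\in K$$

and its primal–dual optimality conditions

$$\begin{array}{rcl}\sum_{i=1}^m\lambda_ia_i+s&=&c,\\ \langle a_i,x\rangle&=&b_i\quad(i=1,\dots,m),\\ x\in K,\ s\in K^*,\ \langle x,s\rangle&=&0.\end{array}\tag{1}$$

For the semidefinite cone, the local analysis of (1) often relies on one of two assumptions:

- AHO-nondegeneracy [1], which asks that two pairs of subspaces intersect trivially;
- KN-nondegeneracy [14], which asks that a whole family of Newton-type systems be nonsingular.

The first can be tested by linear algebra, whereas the second is what a nonsmooth Newton method needs. Flegel and Kanzow [9, Theorem 5.6] showed that they are equivalent. Chan and Sun [3] added strong regularity and the nonsingularity of the Clarke Jacobian to this equivalence, and Kong, Tunçel, and Xiu [15] extended it to symmetric cones. For nonlinear problems, strong regularity has been characterized by second-order conditions [23] and by the Aubin property [4, 19].

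The closest result for nonsymmetric cones that we know is due to Smulansky, Hoheisel, and Nghia [22, Proposition 4.6], following Cui, Hoheisel, Nghia, and Sun [7]. It gives a first-order formula for the kernel of the generalized Hessian of a convex function whose conjugate is $C^2$-cone reducible. Applied to indicator functions, it yields the equivalence whenever both $K$ and $K^*$ are $C^2$-cone reducible. By [6], this includes cones of symmetric matrices defined by polyhedral conditions on the eigenvalues. Our results have no reducibility hypothesis.

After some preparations in Section 2, we isolate in Section 3 a property of the cone which we call face-regularity. It implies the equivalence for all programs over $K$. Conversely, it follows from the equivalence for all programs over products of $K$ with a second-order cone.

Section 4 contains the main work. We prove face-regularity for all linear sections of the Gårding cones through an interior point. These include Renegar's derivative relaxations [21] of every polyhedral cone.

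In Section 5 we show that a spectral cone in a Euclidean Jordan algebra is face-regular if and only if its cone of eigenvalues is. This leads to our main result, Theorem 5.2. In particular, the theorem of Flegel and Kanzow holds over each of the cones

$$\{X\in\mathcal S^n\mid \text{the sum of the } j\times j \text{ principal minors of } X \text{ is nonnegative for } j=1,\dots,p\},$$

where $1\le p\le n$, and over their duals. The semidefinite cone is the case $p=n$.

Section 6 determines how far the equivalence extends in two other directions. It fails over every nonsymmetric homogeneous cone, and over every sparse semidefinite cone whose graph is not a disjoint union of cliques. In both cases it already fails at a strictly complementary solution.

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\Pi$ for the projection onto $K$, and $\partial\Pi$ for its Clarke Jacobian [5]. For $y\in\mathbb R^n$, the vector $(y|j)$ is obtained by deleting the $j$th entry, and $y_J$ is the subvector indexed by $J$. The indicator vector of $J$ is $\mathbf 1_J$, the all-ones vector is $\mathbf 1$, and $\mathbb R^J_+$ denotes the nonnegative vectors supported in $J$.

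## 2 Preliminaries

Let

$$\mathcal C(K):=\{(x,s)\in K\times K^*\mid\langle x,s\rangle=0\}.$$

By Moreau's decomposition, $z\mapsto(\Pi(z),\Pi(z)-z)$ is a bijection from $E$ onto $\mathcal C(K)$ with inverse $(x,s)\mapsto x-s$. Since $\Pi$ is the nonexpansive gradient of a convex function, every $W\in\partial\Pi(z)$ is self-adjoint with $0\preceq W\preceq I$.

**Lemma 2.1** *Let $W$ be self-adjoint with $0\preceq W\preceq I$, and let $\langle\Delta x,\Delta s\rangle=0$. Then $(I-W)\Delta x+W\Delta s=0$ if and only if $\Delta x\in\ker(I-W)$ and $\Delta s\in\ker W$.*

**Proof.** With $h:=\Delta x-\Delta s$, the equation gives $\Delta x=Wh$ and $\Delta s=(W-I)h$. Hence $\langle h,W(I-W)h\rangle=0$. As $W(I-W)\succeq0$, we get $W(I-W)h=0$, which yields both inclusions. The converse is clear. □

To a pair $(x,s)\in\mathcal C(K)$ we attach the subspaces

$$D(s):=\operatorname{span}(K\cap s^\perp),\qquad P(x):=\operatorname{span}(K^*\cap x^\perp).$$

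Note that $P(x)^\perp$ is the lineality space of the tangent cone of $K$ at $x$.

We also need limiting versions of these subspaces. Let $\widehat D(x,s)$ be the set of all $d$ for which there are $t_k\to0^+$ and pairs $(x_k,s_k),(x_k',s_k')\in\mathcal C(K)$, both converging to $(x,s)$, such that

$$\frac{x_k-x_k'}{t_k}\to d,\qquad\frac{s_k-s_k'}{t_k}\to0.\tag{2}$$

Similarly, $\widehat P(x,s)$ is the set of all $h$ for which there are such sequences with

$$\frac{x_k-x_k'}{t_k}\to0,\qquad\frac{s_k-s_k'}{t_k}\to h.\tag{3}$$

Passing from $K$ to $K^*$ interchanges $D$ with $P$ and $\widehat D$ with $\widehat P$. The pairs $(x+ty,s)$ and $(x+ty',s)$ with $y,y'\in K\cap s^\perp$, and their dual counterparts, show that

$$D(s)\subseteq\widehat D(x,s),\qquad P(x)\subseteq\widehat P(x,s).\tag{4}$$

**Lemma 2.2** *Let $(x,s)\in\mathcal C(K)$ and $z:=x-s$. Let $\Omega\subseteq E$ be a set of full measure on which $\Pi$ is differentiable, and let $\mathcal W$ be the set of limits of $\Pi'(z_k)$ for $\Omega\ni z_k\to z$. Then*

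$$\widehat P(x,s)=\bigcup_{W\in\mathcal W}\ker W=\bigcup_{W\in\partial\Pi(z)}\ker W,\qquad \widehat D(x,s)=\bigcup_{W\in\partial\Pi(z)}\ker(I-W).$$

**Proof.** Let $h\ne0$ satisfy (3), and put $z_k:=x_k-s_k$, $z_k':=x_k'-s_k'$. Then $h_k:=(z_k'-z_k)/t_k\to h$. By Fubini's theorem, we may translate $z_k$ and $z_k'$ by a common vector of norm $o(t_k)$ so that almost every point of the segment between them lies in $\Omega$. Then

$$\int_0^1\langle\Pi'(z_k+\theta t_kh_k)h_k,h_k\rangle\,d\theta=\frac{\langle\Pi(z_k')-\Pi(z_k),h_k\rangle}{t_k}\to0.$$

On each segment choose a point of $\Omega$ where the integrand does not exceed its mean. Passing to a subsequence gives $W\in\mathcal W\subseteq\partial\Pi(z)$ with $\langle Wh,h\rangle=0$, hence $Wh=0$.

Conversely, let $W\in\partial\Pi(z)$ and $Wh=0$. The operator $W$ is a convex combination of positive semidefinite limits of Jacobians. One of these limits therefore annihilates $h$, so there are $z_k\to z$ with $\Pi'(z_k)h\to0$. If $t_k\to0^+$ fast enough, the pairs belonging to $z_k$ and $z_k+t_kh$ satisfy (3).

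The formula for $\widehat D$ follows by applying this to $K^*$, whose projection is $w\mapsto w+\Pi(-w)$. □

## 3 The Two Nondegeneracy Conditions for General Cones

Put $\mathcal N:=\{d\in E\mid\langle a_i,d\rangle=0,\ i=1,\dots,m\}$. The vectors $a_i$ need not be linearly independent.

**Definition 3.1** *A solution $(x^*,\lambda^*,s^*)$ of (1) is*

*(a)* AHO-nondegenerate *if $\mathcal N\cap D(s^*)=\{0\}$ and $\mathcal N^\perp\cap P(x^*)=\{0\}$;*

*(b)* KN-nondegenerate *if, for every $W\in\partial\Pi(x^*-s^*)$,*

$$\Delta x\in\mathcal N,\quad\Delta s\in\mathcal N^\perp,\quad(I-W)\Delta x+W\Delta s=0\quad\Longrightarrow\quad\Delta x=\Delta s=0.$$

Part (a) is the usual primal and dual nondegeneracy of conic programming, see [20]. The systems in (b) are the linearizations of (1) when complementarity is written as $x=\Pi(x-s)$. For the semidefinite cone, both notions agree with those of [9], see Remark 5.3.

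Let $\Pi_{\mathcal N}$ be the orthogonal projection onto $\mathcal N$, and set $H(z):=\Pi(z)-\Pi_{\mathcal N}z$. For $(x,s)\in\mathcal C(K)$ we have $H(x-s)=\Pi_{\mathcal N^\perp}x+\Pi_{\mathcal N}s$. The data $b$ and $c$ in (1) prescribe exactly these two summands. Accordingly, we call a solution *strongly regular* if $H$ has a Lipschitz continuous local inverse at $x^*-s^*$.

The next result is a version of known criteria, see Kummer [16] for the secant form and [11], [22, Proposition 3.6] for monotone mappings. We include the short proof.

**Proposition 3.2** *For a solution $(x^*,\lambda^*,s^*)$ of (1), the following are equivalent:*

*(a) The solution is KN-nondegenerate.*

*(b) The solution is strongly regular.*

*(c) $\mathcal N\cap\widehat D(x^*,s^*)=\{0\}$ and $\mathcal N^\perp\cap\widehat P(x^*,s^*)=\{0\}$.*

*Each of them implies AHO-nondegeneracy.*

**Proof.** Lemmas 2.1 and 2.2 give (a) $\Leftrightarrow$ (c), and the last assertion follows from (4).

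(a) $\Rightarrow$ (b): The Clarke Jacobian of $H$ consists of the operators $W-\Pi_{\mathcal N}$. If $Wh=\Pi_{\mathcal N}h$, then $\Delta x:=Wh$ and $\Delta s:=Wh-h$ solve the system in Definition 3.1(b), so $h=0$. Hence Clarke's inverse function theorem [5, Theorem 7.1.1] applies.

(b) $\Rightarrow$ (c): Take sequences as in (2) with $d\in\mathcal N$, or as in (3) with $h\in\mathcal N^\perp$. Then $H(x_k-s_k)-H(x_k'-s_k')=o(t_k)$. By (b), $(x_k-s_k)-(x_k'-s_k')=o(t_k)$. Thus $d=0$ or $h=0$, respectively. □

**Definition 3.3** *The cone $K$ is* face-regular *if both inclusions in (4) are equalities for all $(x,s)\in\mathcal C(K)$.*

It is immediate from (2) and (3) that face-regularity is preserved by linear isomorphisms, by duality, and by finite products. Polyhedral cones are face-regular. Indeed, for them $K^*\cap x_k^\perp\subseteq K^*\cap x^\perp$ whenever $x_k\in K$ is close to $x$, so that $\widehat P=P$, and the same argument applies to $K^*$.

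**Theorem 3.4** *Let $K\subseteq E$ be a closed convex cone.*

*(a) If $K$ is face-regular, then AHO- and KN-nondegeneracy are equivalent at every solution of every program over $K$.*

*(b) Suppose that one of the inclusions (4) is strict at $(x,s)$, and that*

$$\dim D(s)+\dim P(x)<\dim E.\tag{5}$$

*Then some program over $K$ has $(x,0,s)$ as a solution that is AHO-nondegenerate but not KN-nondegenerate.*

*(c) The cone $K$ is face-regular if and only if the two conditions are equivalent for all programs over $K\times L$, for every second-order cone $L$.*

**Proof.** Part (a) follows from Proposition 3.2.

(b) By the symmetry between $(K,\mathcal N)$ and $(K^*,\mathcal N^\perp)$, we may assume that there is $d\in\widehat D(x,s)\setminus D(s)$. By (5), $D(s)+\mathbb Rd$ lies in a subspace $U$ of the same dimension as $P(x)^\perp$. Let $\mathcal N_0$ be a common complement of $U$ and $P(x)^\perp$, and put $\mathcal N:=\mathcal N_0+\mathbb Rd$. Then $\mathcal N\cap D(s)=\{0\}$. Moreover $\mathcal N+P(x)^\perp=E$, that is, $\mathcal N^\perp\cap P(x)=\{0\}$.

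Let the $a_i$ span $\mathcal N^\perp$, and set $b_i:=\langle a_i,x\rangle$ and $c:=s$. The solution $(x,0,s)$ is AHO-nondegenerate, but $d$ violates Proposition 3.2(c).

(c) Second-order cones are face-regular by Theorem 5.1 below, whose proof does not use the present statement. Hence one direction follows from (a). For the other, let (4) be strict at $(x,s)$. Choose $L$ of dimension greater than $\dim E+2$, and a pair in $\mathcal C(L)$ with both components nonzero. Its subspaces $D$ and $P$ are one-dimensional. The combined pair in $\mathcal C(K\times L)$ therefore satisfies the assumptions of (b). □

## 4 The Gårding Cones and Their Sections

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$, and with $e_j=0$ if $j$ is negative or exceeds the number of variables. For $1\le p\le n$, the Gårding cone is

$$\Gamma_p=\Gamma_p^n:=\{y\in\mathbb R^n\mid e_1(y)\ge0,\dots,e_p(y)\ge0\}.$$

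We use the following standard facts, see [10, 18, 21].

- **(G1)** $\Gamma_p$ is a closed convex cone containing $\mathbb R^n_+$. Its interior is $\{e_1>0,\dots,e_p>0\}$, and this is the connected component of $\{e_p\neq0\}$ containing $\mathbf 1$.
- **(G2)** If $y\in\Gamma^n_p$ and $p\ge2$, then $(y|j)\in\Gamma_{p-1}^{n-1}$ for all $j$.
- **(G3)** If $y\in\operatorname{int}\Gamma_p$, then $\nabla e_p(y)\in\Gamma_p^*$, and $t\mapsto e_p(y+tv)$ has only real roots for every $v\in\mathbb R^n$.

In particular, $\Gamma_p^*\subseteq\mathbb R^n_+$. For $p\ge2$ the cone $\Gamma_p$ is pointed, because $\|y\|^2=e_1(y)^2-2e_2(y)$. Descartes' rule of signs, applied to the real-rooted polynomial $\prod_j(1+ty_j)$, gives one more fact.

- **(G4)** If $j\ge1$ and $e_j(y)=e_{j+1}(y)=0$, then $y$ has fewer than $j$ nonzero entries. If $y\in\Gamma_p$ has at most $p$ nonzero entries, then $y\ge0$.

Let $p\ge2$. We call a boundary point $y$ of $\Gamma_p$ *smooth* if $e_{p-1}(y)>0$, and *singular* otherwise. At a smooth point, $\langle\nabla e_p(y),\mathbf 1\rangle=(n-p+1)e_{p-1}(y)>0$. Hence $\Gamma_p$ coincides locally with $\{e_p\ge0\}$, and $\Gamma_p^*\cap y^\perp=\mathbb R_+\nabla e_p(y)$. By (G4), a singular point is nonnegative and has at most $p-2$ nonzero entries.

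We need three lemmas. The first is part of the known facial structure of derivative cones, cf. [21].

**Lemma 4.1** *Let $p\ge2$, and let $0\ne\sigma\in\Gamma_p^*$ have a nonempty set $J$ of zero entries. Then $|J|\le p-1$ and $\Gamma_p\cap\sigma^\perp=\mathbb R_+^J$.*

**Proof.** If $|J|\ge p$, then $\mathbf 1_J$ would be an interior point orthogonal to $\sigma$, which is impossible. For the second claim, since $\sigma\ge0$, it suffices to show that every $y\in\Gamma_p\cap\sigma^\perp$ is nonnegative. This is clear if $y$ is singular. If $y$ is smooth, then $\sigma$ is a positive multiple of $\nabla e_p(y)$. For $j\in J$ we get $e_{p-1}(y|j)=0$, and then

$$e_p(y|j)=e_p(y)-y_je_{p-1}(y|j)=0.$$

By (G4), $y$ has at most $p-1$ nonzero entries and is nonnegative. □

The normals of $\Gamma_p$ vary discontinuously at singular points. The next lemma shows that their entrywise products with the base point behave much better.

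**Lemma 4.2** *Let $p\ge2$ and $\hat y\in\operatorname{int}\Gamma_p$. There are Lipschitz functions $\psi_1,\dots,\psi_n$ on $\Gamma_p$, vanishing at all singular points, such that*

$$\sigma_iy_i=\langle\sigma,\hat y\rangle\,\psi_i(y)\qquad\text{for all }(y,\sigma)\in\mathcal C(\Gamma_p).\tag{6}$$

**Proof.** Put $q(y):=\langle\nabla e_p(y),\hat y\rangle$, and choose $\varepsilon>0$ with $\hat y-\varepsilon\mathbf 1\in\Gamma_p$. By (G3), $q\ge\varepsilon e_{p-1}$ on $\Gamma_p$. On $\operatorname{int}\Gamma_p$ define

$$\psi_i(y):=-e_p(y|i)/q(y).$$

To bound its gradient we use estimates familiar from Hessian equations, cf. [18]. Order the entries of $y$ as $y_{[1]}\ge\dots\ge y_{[n]}$, and let $\pi_j:=y_{[1]}\cdots y_{[j]}$, with $\pi_0:=1$. For $l\le p$, (G2) gives $y_{[l]}+\dots+y_{[n]}\ge0$. Hence $y_{[l]}\ge0$ and $|y_{[j]}|\le ny_{[l]}$ for $j\ge l$. Every squarefree monomial of degree $j\le p$ is therefore bounded in absolute value by $n^j\pi_j$.

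If $y_j$ is the largest entry, (G2) also gives

$$e_{p-1}(y)=y_je_{p-2}(y|j)+e_{p-1}(y|j)\ge y_je_{p-2}(y|j).$$

By induction, $e_{p-1}(y)\ge\pi_{p-1}$, so $q\ge\varepsilon\pi_{p-1}$. Since $\pi_p\pi_{p-2}\le\pi_{p-1}^2$, there are constants $\kappa,\kappa'$ with

$$\|\nabla\psi_i(y)\|\le\kappa\Big(\frac{\pi_{p-1}}{q}+\frac{\pi_p\pi_{p-2}}{q^2}\Big)\le\kappa',\qquad|\psi_i(y)|\le\kappa\frac{\pi_p}{q}\le\kappa'y_{[p]}.$$

Thus $\psi_i$ extends to a Lipschitz function on the convex set $\Gamma_p$, and the extension vanishes at singular points.

At interior points $\sigma=0$, so (6) holds. At singular points both sides of (6) vanish, since $y,\sigma\ge0$ are orthogonal. At a smooth point, $\sigma=\rho\nabla e_p(y)$ for some $\rho\ge0$, and

$$\sigma_iy_i=\rho\,y_ie_{p-1}(y|i)=-\rho\,e_p(y|i)=\rho\,q(y)\psi_i(y)=\langle\sigma,\hat y\rangle\psi_i(y).\qquad\square$$

The third lemma provides curvature near the nonnegative boundary points. Its proof constructs a local normal form for $e_p$, in the spirit of equivariant singularity theory [2].

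**Lemma 4.3** *Let $2\le p\le n-1$ and $(\bar y,\bar\sigma)\in\mathcal C(\Gamma_p^n)$. Suppose that $\bar y\ge0$ has support $I$ with $1\le|I|\le p-1$, and put $\mu:=p-|I|$.*

*(a) The vector $\bar\sigma_{I^c}$ belongs to the dual of $\Gamma_\mu^{n-|I|}$.*

*(b) Let $(y_k,\sigma_k)\in\mathcal C(\Gamma_p)$ converge to $(\bar y,\bar\sigma)$. Let $y_k'\in\Gamma_p$ and $t_k\to0^+$ satisfy $(y_k-y_k')/t_k\to v$ and $\langle\sigma_k,y_k'\rangle=o(t_k^2)$. Then $\bar\sigma_jv_j=0$ for all $j$.*

**Proof.** Write $y=(w,u)$ with $w=y_I$ and $u=y_{I^c}$, and let $\ell:=n-p\ge1$. Then $u$ has $\mu+\ell$ entries, and

$$e_p(y)=\sum_{l=0}^{\ell}e_{|I|-l}(w)\,e_{\mu+l}(u).\tag{7}$$

*Step 1: an algebraic identity.* For $g=(g_0,\dots,g_\ell)$, let $\varphi_g(t):=\sum_{l=0}^\ell g_lt^{l+1}$, applied to vectors entrywise. The polynomial $e_\mu(\varphi_g(u))$ is symmetric in $u$. It is therefore a polynomial in $g$ and $e_1(u),\dots,e_{\mu+\ell}(u)$.

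It vanishes whenever $u$ has fewer than $\mu$ nonzero entries. The elementary symmetric polynomials in $\mu-1$ variables are algebraically independent, so each of its monomials contains a factor $e_j(u)$ with $j\ge\mu$. Hence

$$e_\mu(\varphi_g(u))=\sum_{l=0}^\ell G_l(u,g)\,e_{\mu+l}(u),\tag{8}$$

where the $G_l$ are polynomials in $g$ and the $e_j(u)$.

The value $G_l(0,g)$ is the coefficient of the monomial $e_{\mu+l}$, so it is determined by the part of (8) of degree $\mu+l$ in $u$. This part involves only $g_0,\dots,g_l$. For $l\ge1$, its terms containing $g_l$ add up to $g_0^{\mu-1}g_l\,\theta_{l,\mu}$, where

$$\theta_{l,r}:=\sum_ju_j^{l+1}e_{r-1}(u|j).$$

From $u_je_{r-1}(u|j)=e_r(u)-e_r(u|j)$ we obtain

$$\theta_{l,r}=\Big(\sum_ju_j^l\Big)e_r-\theta_{l-1,r+1}\quad(l\ge1),\qquad\theta_{0,r}=re_r.$$

The product in the first formula has no term that is linear in the $e_j$. Consequently,

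$$G_0(0,g)=g_0^\mu,\qquad G_l(0,g)=(-1)^l(\mu+l)g_0^{\mu-1}g_l+R_l(g_0,\dots,g_{l-1})\quad(l\ge1),\tag{9}$$

with polynomials $R_l$ and $R_1=0$.

*Step 2: the normal form.* Consider the equations

$$G_l(u,g)=e_{|I|-l}(w)\qquad(l=0,\dots,\ell)$$

in the unknown $g$. At $\bar y=(\bar w,0)$ they are triangular by (9). Since $\bar w>0$, they have a solution $\bar g$ with

$$\bar g_0>0,\qquad\bar g_1<0,$$

and the Jacobian with respect to $g$ is nonsingular there. The implicit function theorem gives an analytic solution $g(y)$ near $\bar y$. Put $\Phi(y):=\varphi_{g(y)}(u)$. By (7) and (8), $e_p=e_\mu\circ\Phi$. Moreover, $\Phi(\bar y)=0$ and, for $j\notin I$,

$$\Phi_j'(\bar y)v=\bar g_0v_j,\qquad\tfrac12\Phi_j''(\bar y)[v,v]=(g_0'(\bar y)v)\,v_j+\bar g_1v_j^2.\tag{10}$$

Thus $y\mapsto(w,\Phi(y))$ maps a neighbourhood $U$ of $\bar y$ diffeomorphically onto an open ball. Let $B\subseteq U$ be an open ball around $\bar y$. The two sets

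$$\{y\in U\mid\Phi(y)\in\operatorname{int}\Gamma_\mu\}\qquad\text{and}\qquad B\cap\operatorname{int}\Gamma_p$$

are connected. Both contain $(\bar w,t\mathbf 1)$ for small $t>0$, and $e_p=e_\mu\circ\Phi$ has no zero on either. By (G1), the first set lies in $\operatorname{int}\Gamma_p$, and $\Phi$ maps the second into $\operatorname{int}\Gamma_\mu$. Taking closures gives

$$\Gamma_p\cap B=\{y\in B\mid\Phi(y)\in\Gamma_\mu\}.$$

Hence every $(y,\sigma)\in\mathcal C(\Gamma_p)$ with $y\in B$ satisfies $\sigma=\Phi'(y)^T\tau$ for a unique $\tau$ with $(\Phi(y),\tau)\in\mathcal C(\Gamma_\mu)$. For $(\bar y,\bar\sigma)$ this vector is $\bar\tau=\bar\sigma_{I^c}/\bar g_0$, which proves (a).

*Step 3: curvature.* Under the assumptions of (b), we have $\langle\sigma_k,y_k'-y_k\rangle=o(t_k^2)$. In particular, $\langle\bar\sigma,v\rangle=0$. Write $\sigma_k=\Phi'(y_k)^T\tau_k$, so that $\tau_k\to\bar\tau$. Taylor expansion at $y_k$ yields

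$$0\le\langle\tau_k,\Phi(y_k')-\Phi(y_k)\rangle=\tfrac12t_k^2\langle\bar\tau,\Phi''(\bar y)[v,v]\rangle+o(t_k^2).$$

By (10) and $\bar\sigma_I=0$, this implies $\bar g_1\sum_j\bar\sigma_jv_j^2\ge0$. Since $\bar g_1<0$ and $\bar\sigma\ge0$, statement (b) follows. □

We can now treat linear sections. No transversality to the singular points is assumed, so a normal of the section may come from many different normals of $\Gamma_p$.

**Theorem 4.4** *Let $1\le p\le n$, and let $M:E\to\mathbb R^n$ be a linear map whose range meets $\operatorname{int}\Gamma_p^n$. Then $K:=\{x\in E\mid Mx\in\Gamma_p^n\}$ is face-regular.*

**Proof.** For $p=1$ and $p=n$ the cone is polyhedral, so let $2\le p\le n-1$. Splitting off $\ker M$ as a factor, we may assume that $M$ is injective. Fix $\hat x$ with $\hat y:=M\hat x\in\operatorname{int}\Gamma_p$. Then $K^*=M^T\Gamma_p^*$.

Let $(\bar x,\bar s)\in\mathcal C(K)$, and consider sequences as in (2) or (3). Write $\bar y=M\bar x$, $y_k=Mx_k$, and $s_k=M^T\sigma_k$ with $\sigma_k\in\Gamma_p^*$, and likewise for the primed sequence. Then $(y_k,\sigma_k)\in\mathcal C(\Gamma_p)$. The $\sigma_k$ are bounded, since $\langle\sigma_k,\hat y\rangle=\langle s_k,\hat x\rangle$. We may therefore assume that $\sigma_k\to\bar\sigma$ and $\sigma_k'\to\bar\sigma'$. These two limits can differ.

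**Part I: $\widehat P\subseteq P$.** Let $h$ satisfy (3). If $\bar y$ is an interior point, then $h=0$.

If $\bar y$ is smooth, let $\nu(x):=M^T\nabla e_p(Mx)/q(Mx)$, with $q$ as in Lemma 4.2. This map is smooth near $\bar x$. For large $k$ we have $s_k=\langle s_k,\hat x\rangle\nu(x_k)$, and likewise for $s_k'$. By (3), $h=\langle h,\hat x\rangle\nu(\bar x)\in P(\bar x)$.

Now let $\bar y$ be singular, with support $I$. For $i\in I$, (6) gives

$$\sigma_{k,i}=\langle s_k,\hat x\rangle\,\psi_i(y_k)/y_{k,i},$$

and likewise for $\sigma'_{k,i}$. The function $\psi_i(y)/y_i$ is Lipschitz near $\bar y$ and vanishes at $\bar y$. Hence (3) implies $\sigma_{k,i}-\sigma_{k,i}'=o(t_k)$ for $i\in I$.

Let $d\in P(\bar x)^\perp$. Then $\pm d$ are tangent to $K$ at $\bar x$, so (G2) gives $\pm(Md)_{I^c}\in\Gamma_{p-|I|}$. This cone is pointed because $|I|\le p-2$. Thus $Md$ is supported in $I$, and

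$$\langle h,d\rangle=\lim_k\,\langle\sigma_k-\sigma_k',Md\rangle/t_k=0.$$

This proves $h\in P(\bar x)$.

**Part II: $\widehat D\subseteq D$.** Let $d$ satisfy (2), and put $v:=Md$ and $F:=K\cap\bar s^\perp$. Since $D(0)=E$, we may assume that $\bar s\ne0$. Then $\bar\sigma$ and $\bar\sigma'$ are nonzero, and $\bar y$ is a boundary point.

We first remove the case $\bar x=0$. If $x_k/t_k$ has a bounded subsequence, then $d$ is a difference of two elements of $F$, and we are done. Otherwise, divide $x_k$, $x_k'$, and $t_k$ by $\|x_k\|\to0$. Along a subsequence, this shows that $d\in\widehat D(\tilde x,\bar s)$ for a unit vector $\tilde x\in F$. So we may assume that $\bar x\ne0$, and hence $\bar y\ne0$.

By (2),

$$\langle\sigma_k,y_k'\rangle+\langle\sigma_k',y_k\rangle=-\langle x_k-x_k',s_k-s_k'\rangle=o(t_k^2).\tag{11}$$

Both terms on the left are nonnegative, so each is $o(t_k^2)$. In particular, $\langle\bar s,d\rangle=\langle\bar\sigma,v\rangle=0$.

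*Case 1: $\bar y$ is smooth.* This is the situation of Renegar's curvature results [21], and we give a direct argument. For large $k$ we have $e_p(y_k)=0$ and $\sigma_k=\rho_k\nabla e_p(y_k)$, with $\rho_k\to\rho>0$. Expanding $e_p(y_k')\ge0$ at $y_k$ and using (11), we see that $\chi(t):=e_p(\bar y+tv)$ satisfies $\chi(0)=\chi'(0)=0$ and $\chi''(0)\ge0$.

Suppose that $\chi\not\equiv0$, and let $\alpha t^r$ be its lowest order term. Then either $r\ge3$, or $r=2$ and $\alpha>0$. As $\varepsilon\to0^+$,

$$\varepsilon^{-1}e_p(\bar y+\varepsilon\mathbf 1+\varepsilon^{1/r}tv)\to(n-p+1)e_{p-1}(\bar y)+\alpha t^r$$

locally uniformly in $t\in\mathbb C$. The limit has a nonreal root, which contradicts (G3) by Hurwitz's theorem. Hence $\chi\equiv0$. It follows that $\bar x+td\in F$ for small $|t|$, so $d\in D(\bar s)$.

*Case 2: $\bar y$ is singular.* Let $J$ and $J'$ be the sets of zero entries of $\bar\sigma$ and $\bar\sigma'$. Both contain the nonempty support of $\bar y$. By Lemma 4.1,

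$$F=\{x\mid Mx\in\mathbb R_+^J\}=\{x\mid Mx\in\mathbb R_+^{J'}\}.$$

Choose $x^\circ\in F$ such that $Mx^\circ$ has the largest possible support $S$. Then $\emptyset\ne S\subseteq J\cap J'$. It suffices to show that $v$ is supported in $S$, since then $x^\circ+td\in F$ for small $|t|$.

By (11) and Lemma 4.3(b), applied to both sequences, $v$ is supported in $J\cap J'$. We may therefore assume that $J\ne S$ and $J'\ne S$. Let $T:=S^c$ and $\mu:=p-|S|$. Then $\mu\ge2$, since $|S|<|J|\le p-1$. We claim that $(y_k)_T=0$ for all large $k$.

Otherwise, a subsequence of $(y_k)_T/\|(y_k)_T\|$ converges to a unit vector $\eta$. By (G2), $\eta\in\Gamma_\mu$. Since subspaces are closed, $\eta=(M\tilde d)_T$ for some $\tilde d\in E$.

Fix $j\notin J$. For $i\in S$ and large $k$ we have $\sigma_{k,i}<\sigma_{k,j}$. Interchanging the entries $i$ and $j$ of $y_k$ gives a point of $\Gamma_p$, whose inner product with $\sigma_k$ is nonnegative. This forces

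$$y_{k,i}\ge y_{k,j}\ge-\|(y_k)_T\|.$$

Since $0\le\sigma_{k,i}\to0$ for $i\in S$, we obtain

$$\langle(\sigma_k)_T,(y_k)_T\rangle=-\sum_{i\in S}\sigma_{k,i}y_{k,i}\le o\big(\|(y_k)_T\|\big).$$

Thus $\langle\bar\sigma_T,\eta\rangle\le0$. Lemma 4.3(a), applied to $(Mx^\circ,\bar\sigma)$, gives $\bar\sigma_T\in\Gamma_\mu^*$, so $\langle\bar\sigma_T,\eta\rangle=0$. The nonzero vector $\bar\sigma_T$ has the nonempty zero set $J\setminus S$. Hence $\eta\in\mathbb R_+^{J\setminus S}$ by Lemma 4.1. For small $\varepsilon>0$, the point $x^\circ+\varepsilon\tilde d$ then lies in $F$, and its image has a support larger than $S$. This contradiction proves the claim.

The same argument with $J'$ gives $(y_k')_T=0$ for all large $k$. Hence $v_T=0$, as required. □

## 5 The Spectral Cones

Let $E$ be a Euclidean Jordan algebra of rank $r$, not necessarily simple, with the trace inner product, see [8]. For a Jordan frame $f=(f_1,\dots,f_r)$ and $\zeta\in\mathbb R^r$, write $\zeta\cdot f:=\sum_i\zeta_if_i$. Every $h\in E$ has a Peirce decomposition

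$$h=\eta\cdot f+\sum_{i<j}h_{ij},\qquad\eta_i=\langle h,f_i\rangle.$$

For $E=\mathcal S^n$, this is the splitting into diagonal and off-diagonal entries in an orthonormal basis.

Let $C\subseteq\mathbb R^r$ be a permutation invariant closed convex cone, with projection $\pi$. Its *spectral cone* is

$$K:=\{\xi\cdot f\mid\xi\in C,\ f\text{ a Jordan frame}\}.$$

It is closed and convex, and $K^*$ is the spectral cone of $C^*$, see [13]. Moreau's decomposition then gives $\Pi(\zeta\cdot f)=\pi(\zeta)\cdot f$.

Suppose that $z=\zeta\cdot f$ has distinct eigenvalues. Then $\zeta_i$ and $f_i$ depend smoothly on $z$, with derivatives $\eta_i$ and $\sum_{j\ne i}h_{ij}/(\zeta_i-\zeta_j)$ in the direction $h$, where $h_{ji}:=h_{ij}$, see [24]. If $\pi$ is differentiable at $\zeta$, the chain rule gives the familiar formula (cf. [17])

$$\Pi'(z)h=(\pi'(\zeta)\eta)\cdot f+\sum_{i<j}\omega_{ij}h_{ij},\qquad\omega_{ij}:=\frac{\pi_i(\zeta)-\pi_j(\zeta)}{\zeta_i-\zeta_j}\in[0,1].\tag{12}$$

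**Theorem 5.1** *The spectral cone $K$ is face-regular if and only if $C$ is face-regular.*

**Proof.** By duality, it suffices to show that $\widehat P=P$ holds everywhere for $K$ if and only if it holds everywhere for $C$. Subscripts indicate the cone. For $\xi\in C$ and every frame $f$, we have

$$P_C(\xi)\cdot f\subseteq P_K(\xi\cdot f).\tag{13}$$

Assume the property for $C$, and let $h\in\widehat P_K(x,s)$. Let $\Omega$ be the set of points with distinct eigenvalues at whose ordered eigenvalue vector $\pi$ is differentiable. It has full measure, because the eigenvalue map is a submersion outside the zero set of the discriminant. By Lemma 2.2, there are $\zeta^k\cdot f^k\in\Omega$ converging to $x-s$ with $\Pi'(\zeta^k\cdot f^k)h\to0$. We order each $\zeta^k$ decreasingly.

Along a subsequence, $f^k\to f$, $\zeta^k\to\zeta$, $\pi'(\zeta^k)\to w\in\partial\pi(\zeta)$, and $\omega_{ij}^k\to\omega_{ij}$. Let $(\xi^k,\sigma^k)$ and $(\xi,\sigma)$ be the pairs in $\mathcal C(C)$ belonging to $\zeta^k$ and $\zeta$. Then $x=\xi\cdot f$ and $s=\sigma\cdot f$.

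Decompose $h$ with respect to $f$. By (12), $w\eta=0$ and $\omega_{ij}h_{ij}=0$ for all $i<j$. Lemma 2.2 gives $\eta\in\widehat P_C(\xi,\sigma)=P_C(\xi)$, so $\eta\cdot f\in P_K(x)$ by (13).

Now let $h_{ij}\ne0$. Then $\omega_{ij}=0$, and hence $\xi_i=\xi_j$. Let $\tau$ be the transposition of $i$ and $j$, and put $\delta:=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. We claim that $\delta\in P_C(\xi)$.

If $\zeta_i\ne\zeta_j$, then $\sigma$ and $\tau\sigma$ lie in $C^*\cap\xi^\perp$ and differ by a nonzero multiple of $\delta$. If $\zeta_i=\zeta_j$, then both $(\xi^k,\sigma^k)$ and $(\tau\xi^k,\tau\sigma^k)$ converge to $(\xi,\sigma)$. With $t_k:=\zeta_i^k-\zeta_j^k\to0^+$, we have

$$\tau\xi^k-\xi^k=-\omega_{ij}^kt_k\delta,\qquad\tau\sigma^k-\sigma^k=(1-\omega_{ij}^k)t_k\delta.$$

Hence $\delta\in\widehat P_C(\xi,\sigma)=P_C(\xi)$, and the claim holds in both cases.

Let $\tilde h:=\sqrt2\,h_{ij}/\|h_{ij}\|$. Then $\tilde h^2=f_i+f_j$ by [8, Proposition IV.1.4]. Replacing $f_i$ and $f_j$ by $\frac12(f_i+f_j\pm\tilde h)$ therefore gives another Jordan frame $f'$. It satisfies $x=\xi\cdot f'$ and $\tilde h=\delta\cdot f'$. By (13), $h_{ij}\in P_K(x)$. Summing up, $h\in P_K(x)$.

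Conversely, assume the property for $K$. Let $\eta\in\widehat P_C(\xi,\sigma)$, and fix a frame $f$. Lifting the sequences in (3) shows that $\eta\cdot f\in\widehat P_K(\xi\cdot f,\sigma\cdot f)=P_K(\xi\cdot f)$. The linear map $h\mapsto(\langle h,f_i\rangle)_i$ sends $K^*\cap(\xi\cdot f)^\perp$ into $C^*\cap\xi^\perp$. Hence $\eta\in P_C(\xi)$. □

Combining the preceding results, we arrive at the main theorem.

**Theorem 5.2** *Let $K$ be a finite product of cones, each linearly isomorphic to one of the following cones or to its dual:*

*(i) a polyhedral cone;*

*(ii) a cone $\{x\mid Mx\in\Gamma_p^n\}$, where $M$ is linear and its range meets $\operatorname{int}\Gamma_p^n$;*

*(iii) the spectral cone, in a Euclidean Jordan algebra, of a permutation invariant cone of type (i) or (ii).*

*Then, at every solution of (1), AHO-nondegeneracy, KN-nondegeneracy, and strong regularity are equivalent.*

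**Proof.** Polyhedral cones are face-regular, and so are the cones in (ii) and (iii) by Theorems 4.4 and 5.1. Hence $K$ is face-regular. Now apply Theorem 3.4(a) and Proposition 3.2. □

The $j$th derivative relaxation of a hyperbolicity cone is the hyperbolicity cone of the $j$th derivative of its polynomial in an interior direction $\hat x$, see [21]. For a polyhedral cone with polynomial $\prod_{i=1}^n\ell_i(x)$, it is the cone in (ii) with $p=n-j$ and $(Mx)_i=\ell_i(x)/\ell_i(\hat x)$. For a symmetric cone with its determinant, an automorphism moves $\hat x$ to the unit element, and the relaxation becomes the spectral cone of $\Gamma_{r-j}^r$. Theorem 5.2 therefore covers all these relaxations, without any strict complementarity assumption.

**Remark 5.3** For the semidefinite cone, $D(S^*)$ and $P(X^*)$ are the subspaces $\mathcal T_S^\perp$ and $\mathcal T_X^\perp$ of [9]. In [9, Definition 5.1], KN-nondegeneracy is expressed by diagonal matrices $\Sigma_-$ and $\Sigma_+$. After scaling by $(\Sigma_-+\Sigma_+)^{-1}$, these systems take the form of Definition 3.1(b), with a different family of operators $0\preceq W\preceq I$. By Lemma 2.1, only the unions of the kernels of $I-W$ and of $W$ matter. For the family in [9] they are $\mathcal T_S^\perp$ and $\mathcal T_X^\perp$ by inspection. For $\partial\Pi$ they are the same, by Lemma 2.2 and Theorem 5.1. So the two definitions agree, and [9, Theorem 5.6] is the case $E=\mathcal S^n$, $C=\mathbb R_+^n$ of Theorem 5.2.

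## 6 The Homogeneous and the Sparse Cones

A pointed closed convex cone with nonempty interior is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if, in addition, it is self-dual for some inner product.

We use Ishi's matrix realization, see [12, Section 3.2]. Every homogeneous cone is linearly isomorphic to $K=\{X\in V\mid X\succeq0\}$. Here $V$ consists of the symmetric $r\times r$ block matrices with diagonal blocks $X_{jj}=x_jI_{\nu_j}$ and lower blocks $X_{lk}\in V_{lk}$. The subspaces $V_{lk}\subseteq\mathbb R^{\nu_l\times\nu_k}$ satisfy

$$V_{lk}V_{ki}\subseteq V_{li},\quad V_{li}V_{ki}^T\subseteq V_{lk}\quad(i<k<l),\qquad AA^T\in\mathbb RI_{\nu_l}\quad(A\in V_{lk}).\tag{14}$$

Put $n_{lk}:=\dim V_{lk}$, and equip $V_{lk}$ with the inner product $(A|A'):=\operatorname{trace}(AA'^T)/\nu_l$. Then $AA^T=(A|A)I$. We also use Vinberg's criterion [25]: if all $n_{lk}$ are equal, then $K$ is symmetric.

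We call a pair $(x,s)\in\mathcal C(K)$ *strictly complementary* if $x\in\operatorname{ri}(K\cap s^\perp)$ and $s\in\operatorname{ri}(K^*\cap x^\perp)$.

**Theorem 6.1** *Let $K$ be a homogeneous cone. Then AHO- and KN-nondegeneracy are equivalent for all programs over $K$ if and only if $K$ is symmetric. If $K$ is not symmetric, some program over $K$ has a strictly complementary, AHO-nondegenerate solution that is neither KN-nondegenerate nor strongly regular.*

**Proof.** Symmetric cones are covered by Theorem 5.2, or by [15]. Let $K$ be nonsymmetric. We first show that there are $i<k<l$ with

$$\text{(A)}\ \ n_{lk}>0\text{ and }n_{li}>n_{ki},\qquad\text{or}\qquad\text{(B)}\ \ n_{ki}>0\text{ and }n_{li}>n_{lk}.$$

For $A\in V_{lk}$ and $B\in V_{ki}$, (14) gives $(AB|AB)=(A|A)(B|B)$. Hence $n_{lk}>0$ implies $n_{li}\ge n_{ki}$, and $n_{ki}>0$ implies $n_{li}\ge n_{lk}$. Suppose that neither (A) nor (B) occurs. Then $n_{ki}$, $n_{lk}$, $n_{li}$ are all equal whenever two of them are positive. The graph whose edges are the pairs with $n_{lk}>0$ is thus a disjoint union of cliques, and $n_{lk}$ is constant on each clique. By Vinberg's criterion, $K$ is a product of symmetric cones, a contradiction.

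We regard elements of $K^*$ as linear functionals on $V$. Since $I\in V$, they are exactly the maps $X\mapsto\operatorname{trace}(SX)$ with $S\succeq0$. Let $E_j\in V$ have the identity in the $j$th diagonal block and zeros elsewhere. For $\alpha\subseteq\{1,\dots,r\}$, define

$$\bar X:=\sum_{j\in\alpha}E_j,\qquad\bar s(X):=\sum_{j\notin\alpha}x_j.$$

The face $K\cap\bar s^\perp$ consists of the elements of $K$ supported on the blocks in $\alpha\times\alpha$. The face $K^*\cap\bar X^\perp$ is the image of the matrices $S\succeq0$ supported on $\alpha^c\times\alpha^c$. Hence $(\bar X,\bar s)$ is strictly complementary. If $l\in\alpha$ and $i\notin\alpha$, then also

$$\dim D(\bar s)+\dim P(\bar X)\le\dim V-n_{li}<\dim V.$$

By Theorem 3.4(b) and Proposition 3.2, it remains to find such an $\alpha$ for which one inclusion in (4) is strict.

*Case (A).* Take $\alpha=\{l\}$, so that $D(\bar s)=\mathbb RE_l$. Choose unit vectors $A\in V_{lk}$ and $C\in V_{li}$ with $C\perp AV_{ki}$. Let $R_\varepsilon$ be the block row with $-C$, $-A$, $\varepsilon I$ in the positions $i,k,l$ and zeros elsewhere. Since $(AX_{ki}|C)=0$ for all $X\in V$,

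$$s_\varepsilon(X):=\sum_{j\ne i,k,l}x_j+\frac{\operatorname{trace}(R_\varepsilon XR_\varepsilon^T)}{\nu_l}=\bar s(X)-2\varepsilon(C|X_{li})-2\varepsilon(A|X_{lk})+\varepsilon^2x_l.$$

The first expression shows that $s_\varepsilon\in K^*$.

Let $Y_\varepsilon\in V$ have the blocks $\varepsilon^2I$, $\varepsilon C$, $I$ in the positions $ii$, $li$, $ll$. Let $Y_\varepsilon'\in V$ have the blocks $\varepsilon^2I$, $\varepsilon A$, $I$ in the positions $kk$, $lk$, $ll$. All other blocks on or below the diagonal are zero. Both matrices are positive semidefinite and are annihilated by $s_\varepsilon$.

The pairs $(Y_\varepsilon,s_\varepsilon)$ and $(Y'_\varepsilon,s_\varepsilon)$ converge to $(\bar X,\bar s)$ as $\varepsilon\to0^+$. The limit of $(Y_\varepsilon-Y_\varepsilon')/\varepsilon$ therefore lies in $\widehat D(\bar X,\bar s)$. Its $li$ block is $C\ne0$, so it does not lie in $D(\bar s)$.

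*Case (B).* Take $\alpha=\{i\}^c$, so that $P(\bar X)=\mathbb R\bar s$. Choose unit vectors $B\in V_{ki}$ and $C\in V_{li}$ with $C\perp V_{lk}B$. By (14), $CB^T\in V_{lk}$. Moreover, $(CB^T|A)=(C|AB)=0$ for all $A\in V_{lk}$, so $CB^T=0$.

Let $Z_\varepsilon$ be the block column with $\varepsilon I$, $B$, $C$ in the positions $i,k,l$ and zeros elsewhere. Then

$$X_\varepsilon:=Z_\varepsilon Z_\varepsilon^T+\sum_{j\ne i,k,l}E_j$$

belongs to $K$ and converges to $\bar X$. The functionals

$$s_\varepsilon(X):=x_i-2\varepsilon(B|X_{ki})+\varepsilon^2x_k,\qquad s_\varepsilon'(X):=x_i-2\varepsilon(C|X_{li})+\varepsilon^2x_l$$

lie in $K^*$, since each is a positive multiple of $\operatorname{trace}(RXR^T)$ for a block row $R$. Both annihilate $X_\varepsilon$ and converge to $\bar s$. Hence

$$\lim_{\varepsilon\to0^+}\frac{s_\varepsilon(X)-s_\varepsilon'(X)}{\varepsilon}=2(C|X_{li})-2(B|X_{ki})$$

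defines an element of $\widehat P(\bar X,\bar s)\setminus P(\bar X)$. □

The same construction settles the sparse semidefinite cones, whether or not they are homogeneous.

**Corollary 6.2** *Let $G$ be a graph, let $V$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and let $K:=\{X\in V\mid X\succeq0\}$. Then AHO- and KN-nondegeneracy are equivalent for all programs over $K\subseteq V$ if and only if $G$ is a disjoint union of cliques. Otherwise, the equivalence fails at a strictly complementary solution of some program.*

**Proof.** If $G$ is a disjoint union of cliques, then $K$ is a product of semidefinite cones. Otherwise, there are nonadjacent vertices $i,k$ with a common neighbour $l$. The dimension count and Case (A) above apply with scalar blocks and $A=C=1$, since $X_{ki}=0$ on $V$. □

## 7 Final Remarks

The equivalence of AHO- and KN-nondegeneracy does not depend on self-duality or homogeneity: it holds over all derivative relaxations of polyhedral and symmetric cones. On these cones, two subspace intersections decide whether all generalized Jacobians are nonsingular and whether the solution depends Lipschitz continuously on $b$ and $c$. Among homogeneous cones, on the other hand, the equivalence characterizes the symmetric ones.

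Theorem 4.4 has no direct matrix analogue, since Corollary 6.2 exhibits sections of the semidefinite cone through an interior point that are not face-regular. We have not obtained an explicit description of all face-regular hyperbolicity cones, or even of all face-regular spectrahedral cones.

## References

[1] F. Alizadeh, J.-P. Haeberly, and M.L. Overton: *Complementarity and nondegeneracy in semidefinite programming.* Mathematical Programming 77, 1997, pp. 111–128.

[2] V.I. Arnold: *Wave front evolution and equivariant Morse lemma.* Communications on Pure and Applied Mathematics 29, 1976, pp. 557–582.

[3] Z.X. Chan and D. Sun: *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming.* SIAM Journal on Optimization 19, 2008, pp. 370–396.

[4] L. Chen, R. Chen, D. Sun, and L. Zhang: *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming.* arXiv:2408.08232.

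[5] F.H. Clarke: *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[6] Y. Cui, C. Ding, and X. Zhao: *Quadratic growth conditions for convex matrix optimization problems associated with spectral functions.* SIAM Journal on Optimization 27, 2017, pp. 2332–2355.

[7] Y. Cui, T. Hoheisel, T.T.A. Nghia, and D. Sun: *Lipschitz stability of least-squares problems regularized by functions with $C^2$-cone reducible conjugates.* Preprint, 2024.

[8] J. Faraut and A. Korányi: *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[9] M.L. Flegel and C. Kanzow: *A comparison of three nondegeneracy conditions for semidefinite programs.* Preprint 258, Institute of Applied Mathematics and Statistics, University of Würzburg, April 2005.

[10] L. Gårding: *An inequality for hyperbolic polynomials.* Journal of Mathematics and Mechanics 8, 1959, pp. 957–965.

[11] H. Gfrerer and J.V. Outrata: *On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives.* Journal of Mathematical Analysis and Applications 508, 2022.

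[12] P. Graczyk and H. Ishi: *Riesz measures and Wishart laws associated to quadratic maps.* Journal of the Mathematical Society of Japan 66, 2014, pp. 317–348.

[13] J. Jeong and M.S. Gowda: *Spectral cones in Euclidean Jordan algebras.* Linear Algebra and its Applications 509, 2016, pp. 286–305.

[14] C. Kanzow and C. Nagel: *Quadratic convergence of a nonsmooth Newton-type method for semidefinite programs without strict complementarity.* SIAM Journal on Optimization 15, 2005, pp. 654–672.

[15] L. Kong, L. Tunçel, and N. Xiu: *Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming.* Journal of Optimization Theory and Applications 148, 2011, pp. 364–389.

[16] B. Kummer: *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization.* Journal of Optimization Theory and Applications 70, 1991.

[17] A.S. Lewis and H.S. Sendov: *Twice differentiable spectral functions.* SIAM Journal on Matrix Analysis and Applications 23, 2001, pp. 368–386.

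[18] M. Lin and N.S. Trudinger: *On some inequalities for elementary symmetric functions.* Bulletin of the Australian Mathematical Society 50, 1994, pp. 317–326.

[19] J. Ma and D. Sun: *The Aubin property for generalized equations over $C^2$-cone reducible sets.* arXiv:2509.14194.

[20] G. Pataki: *The geometry of semidefinite programming.* In H. Wolkowicz, R. Saigal, and L. Vandenberghe (eds.): Handbook of Semidefinite Programming. Kluwer, 2000.

[21] J. Renegar: *Hyperbolic programs, and their derivative relaxations.* Foundations of Computational Mathematics 6, 2006, pp. 59–79.

[22] L. Smulansky, T. Hoheisel, and T.T.A. Nghia: *Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations.* arXiv:2606.00526.

[23] D. Sun: *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications.* Mathematics of Operations Research 31, 2006, pp. 761–776.

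[24] D. Sun and J. Sun: *Löwner's operator and spectral functions in Euclidean Jordan algebras.* Mathematics of Operations Research 33, 2008, pp. 421–445.

[25] E.B. Vinberg: *The structure of the group of automorphisms of a homogeneous convex cone.* Transactions of the Moscow Mathematical Society 13, 1965, pp. 63–93.
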